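# Repairing the Discovery Program: When Its Extra Disadvantaged Admissions Can Be Kept in Oversubscribed Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** New York City's discovery program (DISC) fills all general seats first and then offers reserved seats to the disadvantaged students left over. Assuming that students care about schools and not seat types, Faenza, Gupta and Zhang showed that DISC is manipulable and creates blocking pairs among disadvantaged students. They recommended joint seat allocation (JSA), although it admits fewer disadvantaged students in their data. We ask whether this loss is necessary. Call a mechanism a *lossless repair* if it is strategy-proof, has no in-group blocking pairs and, on oversubscribed instances, admits every advantaged student that DISC admits and as many disadvantaged students.

When schools share one priority order, as New York's specialized high schools do, we give a lossless repair. On oversubscribed instances it moves no advantaged student and changes no school's composition. Given one more applicant per school than oversubscription requires, every lossless repair coincides with it. We then determine exactly which sets of priority orders allow a lossless repair for all choices of schools and quotas. Finally, we construct markets with two priority orders in which every strategy-proof mechanism that avoids in-group blocking pairs and keeps DISC's advantaged admissions loses one disadvantaged admission per reserved seat on some oversubscribed instance. This is tight, since JSA never loses more on such instances. The uniqueness and impossibility results use the fact that students may submit incomplete lists.

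## 1 Introduction

Seats are reserved for disadvantaged students so that more of them attend selective schools. A reform of a reserve system is therefore hard to defend if it lowers their number, whatever else it achieves.

This difficulty arises at New York City's specialized high schools, which rank applicants by a single exam. The *discovery program* (DISC) runs deferred acceptance on the general seats of all schools. It then runs it again on the reserved seats, for the disadvantaged students who are still unmatched. Faenza, Gupta and Zhang [11] showed that this penalizes high-scoring disadvantaged students. Such a student can be held to a general seat at her last choice while a lower-scoring peer takes a reserved seat at her first. She then gains by shortening her list or lowering her score.

They compared two replacements, *minority reserve* (MR) and *joint seat allocation* (JSA), and recommended JSA. They also observed that, at equal quotas, DISC admits the most disadvantaged students at every school in their data. They set this aside on the ground that quotas can be raised.

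We think the observation deserves more weight. With 20% of each school reserved, DISC can give disadvantaged students 36% of all seats where JSA and MR give them 20%. Raising a quota in advance can exclude students whom DISC admits (Example 3.4).

DISC's flaws and its larger intake seem to have the same cause: strong disadvantaged students are kept off the reserved seats. We determine when the two can be separated.

### 1.1 Main results

We work in the model of [11]. Students may list any subset of the schools and are indifferent between seat types (the *school-over-seat* hypothesis). Let $N$ be the number of seats that DISC's first round does not give to advantaged students. An instance is *oversubscribed* if each school is listed by more than $N$ disadvantaged students.

#### 1.1.1 Existence of a repair

**Question 1.** *Can DISC be made strategy-proof and free of in-group blocking pairs without dropping an advantaged student it admits and without admitting fewer disadvantaged students?*

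With a common priority order, and with the admission requirements imposed on oversubscribed instances, it can. Our mechanism, *pooled discovery* (POOL), keeps the first round's assignment of advantaged students. It pools all remaining seats and assigns them to the disadvantaged students by deferred acceptance. A student's list affects which seats enter the pool, yet she cannot profit from this (Theorem 3.7).

| | DISC | MR | JSA | POOL |
|---|---|---|---|---|
| weakly group strategy-proof | ✗ | ✓ | ✓ | ✓ (Thm 3.7) |
| respects improvements in the common order | ✗ | ✓ | ✓ | ✓ (Thm 3.7) |
| no in-group blocking pairs | ✗ | ✓ | ✓ | ✓ (Prop 3.6) |
| a smart reserve hurts no disadvantaged student | ✗ | ✓ | ✓ | ✓ (Cor 4.2) |
| as many disadvantaged students as DISC* | ✓ | ✗ | ✗ | ✓ (Prop 3.6) |
| advantaged students placed as in DISC* | ✓ | ✗ | ✗ | ✓ (Prop 3.6) |

*Table 1. Properties under a common priority order. Starred rows concern oversubscribed instances, and their negative entries follow from Example 3.4. For the first four rows of the three existing mechanisms, see [11].*

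#### 1.1.2 Uniqueness and dominance

**Question 2.** *Is there any other repair, and how does POOL compare with JSA and MR?*

Suppose each school is listed by at least $N+2$ disadvantaged students. Then every student weakly prefers POOL to any lossless repair, and under a common priority order the outcomes coincide (Theorem 4.1).

Every disadvantaged student weakly prefers POOL to MR on highly competitive instances. She also weakly prefers POOL to JSA whenever DISC admits at least as many disadvantaged students as JSA at each school (Corollary 4.2).

#### 1.1.3 Several priority orders

**Question 3.** *How much may schools disagree about students before a repair becomes impossible, and how much is then lost?*

Given a set of priority orders, divide the students into the finest consecutive tiers on which all the orders agree. A lossless repair exists for all schools and quotas, allowing extra disadvantaged applicants at the bottom, if and only if each tier with an advantaged student has at most one disadvantaged student (Theorem 5.1).

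The failure can be total. On oversubscribed instances JSA trails DISC by at most one disadvantaged admission per reserved seat. With two priority orders, this worst case cannot be improved by any strategy-proof mechanism that avoids in-group blocking pairs and keeps DISC's advantaged admissions (Theorem 5.2).

#### 1.1.4 Policy recommendation

New York uses a single order, so it need not choose between good incentives and its present intake. Moreover, the school-by-school inequality in Corollary 4.2 is the one reported in [11] for the 2016–17 data. Taking that report as given, every disadvantaged student in that instance weakly prefers POOL to JSA. We have not had access to the data.

POOL does enforce the reserve across the system instead of school by school. Section 6 discusses this and its other costs.

### 1.2 Related literature

MR is due to Hafalir, Yenmez and Yildirim [13]. The order in which a school fills its own seats is studied in [14, 8, 9] and recently by Noda and Yago [16]. In those models each school has a choice function over its own applicants. Under POOL, the number of seats a school offers to disadvantaged students also depends on students who enroll elsewhere.

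The strongest results in favor of JSA are axiomatic. Aygün and Turhan [3] characterize its version without de-reservation by fairness, incentive and non-wastefulness axioms together with the over-and-above principle. Sönmez and Yenmez [17] give a characterization that also covers horizontal reservations. These axioms attach a category to each seat of each school. We require instead that DISC's admissions be preserved, and arrive at a different mechanism.

The idea that an open seat vacated by a protected student should stay with her group is not ours. It appears in Indian Supreme Court rulings on medical admissions, *Ritesh R. Sah* (1996) and *Tripurari Sharan* (2018). Procedures of this kind are criticized in [17]. Incentive problems of other sequential admission systems are studied by Westkamp [18] and by Dur and Kesten [7]. To our knowledge, no earlier work asks when the intake of a general-seats-first procedure can be kept by a strategy-proof mechanism without in-group blocking pairs.

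Our tier condition is in the tradition of Ergin's acyclicity [10], but it permits arbitrary disagreement inside many tiers. Our uniqueness proof adapts the truncation argument of Abdulkadiroğlu, Pathak and Roth [1]; see also Alva and Manjunath [2].

### 1.3 Outline

Section 2 sets up the model. Section 3 defines the mechanisms and answers Question 1. Sections 4 and 5 answer Questions 2 and 3, and Section 6 concludes. The proofs are in Appendix A.

## 2 Model and Notations

### 2.1 Matchings and mechanisms

A *market* has a finite set $C$ of schools and a finite set $S$ of students, divided into *advantaged* students $S^M$ and *disadvantaged* students $S^m$. School $c$ has a strict priority order $>_c$ on $S$. It has $q_c^G\ge 0$ general seats and $q_c^R\ge0$ reserved seats, with $q_c=q^G_c+q^R_c$. Put $Q=\sum_c q_c$ and $Q^R=\sum_c q_c^R$.

An *instance* of the market specifies, for each student $s$, a strictly ordered list $>_s$ of the schools she prefers to being unmatched ($\emptyset$). A *matching* $\mu$ gives each student a listed school or $\emptyset$, with $|\mu(c)|\le q_c$ for all $c$. We write
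$$m_c(\mu)=|\mu(c)\cap S^m|,\qquad m(\mu)=\sum_c m_c(\mu).$$

A matching $\mu$ *dominates* $\lambda$ for $T\subseteq S$ if $\mu(s)\ge_s\lambda(s)$ for all $s\in T$. It is *fair on* $T$ if there are no $s,s'\in T$ and $c\in C$ with $s'\in\mu(c)$, $c>_s\mu(s)$ and $s>_c s'$. It has *no in-group blocking pairs* if it is fair on $S^M$ and fair on $S^m$.

A *mechanism* for a market maps its instances to matchings. It is *strategy-proof* if no student can gain by changing her list. It is *weakly group strategy-proof* if no nonempty set of students can all strictly gain by changing theirs. Under a common priority order, it *respects improvements* if moving a student up in that order never harms her.

### 2.2 Stable matchings

In each round of *deferred acceptance*, every student applies to her best listed school that has not rejected her, and every school keeps some of its current applicants. The process stops when nobody is rejected. We write $\mathrm{SDA}(T,r)$ for the outcome when the students are $T$ and each school $c$ keeps its $r_c$ best applicants. We use three classical facts.

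- **(F1) Stability** [12]. If $s\in T$ prefers $c$ to her assignment in $\mathrm{SDA}(T,r)$, then $c$ holds $r_c$ students, all of higher priority than $s$.
- **(F2) Incentives** [6]. For fixed $T$ and $r$, SDA is weakly group strategy-proof.
- **(F3) Order independence** [15]. The outcome does not depend on the order in which students apply. Hence, if all schools rank $H\subseteq T$ above $T\setminus H$, then $H$ is assigned by $\mathrm{SDA}(H,r)$, and $T\setminus H$ is assigned by SDA on the remaining seats.

The next lemma is the optimality argument of Gale and Shapley in the form we need.

**Lemma 2.1.** *Let $\lambda$ be fair on $T$. Consider a run of deferred acceptance that includes $T$, in which no school $c$ ever rejects one of its $|\lambda(c)\cap T|$ best current applicants from $T$. Then the outcome dominates $\lambda$ for $T$.*

## 3 Mechanisms

### 3.1 Discovery program

DISC has three rounds.

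1. The *general round* computes $\omega=\mathrm{SDA}(S,q^G)$.
2. The unmatched disadvantaged students are assigned to the reserved seats by SDA.
3. The unmatched advantaged students are assigned to any vacant reserved seats by SDA.

Let $W$ be the set of advantaged students matched in $\omega$. Define
$$d_c=q_c-|\omega(c)\cap S^M|,\qquad N=\sum_c d_c=Q-|W|.$$
Note that $d_c\ge q_c^R+m_c(\omega)$.

An instance is *oversubscribed* if every school is listed by at least $N+1$ disadvantaged students. It is *amply oversubscribed* if every school is listed by at least $N+2$.

**Proposition 3.1.** *On an oversubscribed instance, DISC assigns the advantaged students as $\omega$ does, and $m_c(\mu^{\rm DISC})=d_c$ for all $c$. No matching that admits all of $W$ admits more disadvantaged students.*

**Definition 3.2.** A mechanism is a *lossless repair* if it is strategy-proof, its outcomes have no in-group blocking pairs, and on every oversubscribed instance:

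- **(A)** it admits every advantaged student admitted by DISC;
- **(D)** it admits at least as many disadvantaged students as DISC.

Neither (A) nor (D) says anything about which school a student attends.

### 3.2 Baseline, minority reserve and joint seat allocation

These three mechanisms run deferred acceptance once, on all students. They differ in whom school $c$ keeps.

- Under the baseline (BASE), it keeps its $q_c$ best applicants.
- Under MR, it keeps its $q^R_c$ best disadvantaged applicants, and fills the remaining seats by priority.
- Under JSA, it keeps its $q_c^G$ best applicants, then its $q_c^R$ best remaining disadvantaged applicants, and fills any remaining seats by priority.

The comparison of total intakes observed in [11] holds for arbitrary priorities.

**Proposition 3.3.** *On an oversubscribed instance, the outcome $\mu$ of BASE, MR or JSA satisfies (A), and*
$$m(\mu^{\rm DISC})-Q^R\le m(\mu)\le m(\mu^{\rm DISC}).$$

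The gap can be large even when all students agree about the schools.

**Example 3.4.** There are $n$ schools, each with $g\geq 1$ general seats and one reserved seat, where $g+1$ divides $n$. All students list $c_1>\dots>c_n$. The common priority order consists of $Q+2$ blocks, each made of $g$ advantaged students followed by one disadvantaged student.

BASE, MR and JSA all send block $t$ to $c_t$ for $t\le n$, and so admit $n$ disadvantaged students. The general round admits the first $ng/(g+1)$ blocks, so DISC admits $n+ng/(g+1)$. For $g=4$ these numbers are 20% and 36% of all seats.

No other reserve vector fixed in advance makes JSA a lossless repair in this market. If no reserve is raised, its outcome above is unchanged. If the reserve of $c$ is raised, consider the instance in which the top $g$ students list only $c$. DISC admits all of them, while JSA admits at most $g-1$. △

### 3.3 Pooled discovery

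The mechanism POOL is defined by
$$\mu^{\rm POOL}=\omega\ \text{ on } S^M,\qquad \mu^{\rm POOL}=\mathrm{SDA}(S^m,d)\ \text{ on } S^m .$$

**Example 3.5.** This instance is taken from [11]. School $c_1$ has two general seats, $c_2$ has one, and each has one reserved seat. Everyone lists $c_1>c_2$. The common order is
$$s^M_1>s^M_2>s^m_1>s^M_3>s^m_2>s^m_3 .$$
The general round puts $s_1^M,s_2^M$ at $c_1$ and $s_1^m$ at $c_2$, so $d=(1,2)$. The outcomes are as follows.

| | $c_1$ | $c_2$ |
|---|---|---|
| DISC | $s_1^M,s_2^M,s_2^m$ | $s_1^m,s_3^m$ |
| JSA | $s_1^M,s_2^M,s_1^m$ | $s_3^M,s_2^m$ |
| POOL | $s_1^M,s_2^M,s_1^m$ | $s_2^m,s_3^m$ |

Both JSA and POOL remove the blocking pair $(s_1^m,c_1)$. Only POOL still admits three disadvantaged students. △

**Proposition 3.6.** *For arbitrary priorities, the following hold.*

1. *$\mu^{\rm POOL}$ has no in-group blocking pairs.*
2. *If $\lambda$ is fair on $S^m$ and $m_c(\lambda)\le d_c$ for all $c$, then $\mu^{\rm POOL}$ dominates $\lambda$ for $S^m$. In particular, $\mu^{\rm POOL}$ dominates $\omega$ for all students.*
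3. *On an oversubscribed instance, POOL and DISC give each advantaged student the same assignment and each school the same number of disadvantaged students.*

Incentives depend on the priorities. Let $\mathcal P$ be a nonempty set of strict orders on a set of students. Draw an arc $u\to v$ whenever some order in $\mathcal P$ ranks $u$ above $v$. The *tiers* of $\mathcal P$ are the strongly connected components of this digraph. All arcs between two tiers point the same way. So every order in $\mathcal P$ lists the tiers one after another, in the same sequence.

We call $\mathcal P$ *well-tiered* if every tier containing an advantaged student contains at most one disadvantaged student. A single order is well-tiered, since its tiers are singletons.

**Theorem 3.7.** *If the schools' priority orders form a well-tiered set, then POOL is weakly group strategy-proof over all instances, and it is a lossless repair. Under a common priority order it also respects improvements.*

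Under a common order, the proof yields a one-pass description. Call the students by rank. Each student *claims* a general seat at her favorite listed school that still has an unclaimed one, if there is such a school. An advantaged student enrolls where she claims. A disadvantaged student enrolls at her favorite listed school that is not yet full, and her claim stays in force wherever she enrolls.

## 4 Comparison of Mechanisms

### 4.1 Is there another repair?

Conditions (A) and (D) only concern who is admitted. Together with strategy-proofness and fairness, they also determine where students go.

**Theorem 4.1.** *Let $\phi$ be a lossless repair for a market with arbitrary priorities, and let $I$ be an amply oversubscribed instance. Then:*

1. *$\phi(I)$ agrees with $\omega$ on $S^M$, and $m_c(\phi(I))=d_c$ for all $c$;*
2. *$\mu^{\rm POOL}$ dominates $\phi(I)$ for all students;*
3. *if the priority order is common, then $\phi(I)=\mu^{\rm POOL}$.*

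### 4.2 Pooled discovery versus the other mechanisms

Following [13, 11], the reserve is *smart* if $m_c(\mu^{\rm BASE})\le q_c^R$ for all $c$. The instance is *highly competitive* if $m_c(\mu^{\rm MR})\le q_c^R$ for all $c$.

**Corollary 4.2.** *For arbitrary priorities, $\mu^{\rm POOL}$ dominates each of the following for disadvantaged students:*

1. *$\mu^{\rm BASE}$, if the reserve is smart;*
2. *$\mu^{\rm MR}$, if the instance is highly competitive;*
3. *$\mu^{\rm JSA}$, if $m_c(\mu^{\rm JSA})\le m_c(\mu^{\rm DISC})$ for all $c$.*

The hypothesis of the last item cannot be dropped.

**Example 4.3.** School $w$ has one reserved seat. Schools $y$ and $z$ have one general seat each. The common order is $i>k>j$, and only $k$ is advantaged. The lists are $i:w>y$, $\ k:y>z$ and $j:z$. JSA gives all three their first choice. The general round gives $y$ to $i$ and $z$ to $k$, so POOL leaves $j$ unmatched. Adding disadvantaged students at the bottom changes none of this. △

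## 5 Markets with Several Priority Orders

Let $\mathcal P$ be a nonempty set of orders on a set $S_0$ of advantaged and disadvantaged students. A *market over $\mathcal P$* has students $S_0\cup F$, where $F$ is any finite set of further disadvantaged students. It may have any schools and any quotas. Each school ranks $S_0$ by an order from $\mathcal P$, followed by $F$ in an order common to all schools. The students of $F$ make oversubscription possible.

**Theorem 5.1.** *Every market over $\mathcal P$ has a lossless repair if and only if $\mathcal P$ is well-tiered.*

So on any domain where POOL fails, every other mechanism fails too. One might still hope to keep most of the difference between DISC and JSA. In the worst case none of it can be kept.

**Theorem 5.2.** *For every $n\geq1$ there is a market with two priority orders and $Q^R=n$, and an amply oversubscribed instance $I$ of it, such that:*

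1. *DISC admits $3n$ disadvantaged students at $I$, and JSA admits $2n$;*
2. *every strategy-proof mechanism that has no in-group blocking pairs and satisfies (A) on oversubscribed instances admits at most $2n$ disadvantaged students at $I$.*

JSA is strategy-proof and has no in-group blocking pairs (see [11]). By Proposition 3.3 it belongs to the class in item 2 and never trails DISC by more than $Q^R$ on oversubscribed instances. Within that class, the best worst-case loss per reserved seat on oversubscribed instances is therefore exactly **0 with one priority order** and exactly **1 with two or more**.

## 6 Conclusion and Discussion

In oversubscribed markets with one exam, the discovery program's extra disadvantaged admissions do not depend on its flaws, and there is essentially one way to keep them. With two rankings, strategy-proofness and in-group fairness can cost all of them.

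POOL has three costs.

First, it treats the reserve as belonging to the whole system. In Example 3.5, student $s_3^M$ is rejected by $c_2$, which has one reserved seat but admits two students ranked below her. Her own assignment is the same as under DISC. Still, a rule that demands school-by-school accounting would exclude POOL.

Second, the disadvantaged students who benefit from DISC's priority violations can lose. With incomplete lists, the identities of the admitted disadvantaged students can also change.

Third, POOL can leave wanted seats empty on instances that are not oversubscribed. Some waste comes with following DISC at all. Let $x$ have one reserved seat and $y$ one general seat. Let an advantaged student $k$, with list $x>y$, rank above a disadvantaged student $j$, with list $y>x$. DISC gives $y$ to $k$ and $x$ to $j$. A strategy-proof mechanism that does the same must leave $k$ unmatched when she lists only $x$. Then either $k$ wants the empty seat at $x$, or $j$ wants the empty seat at $y$.

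Our impossibility proofs use incomplete lists and schools with only one type of seat. We leave open what can be kept under several priority orders when lists must be complete, or when every school reserves the same fraction of its seats.

## References

[1] A. Abdulkadiroğlu, P. A. Pathak, A. E. Roth. Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. *American Economic Review* 99, 2009.

[2] S. Alva, V. Manjunath. Strategy-proof Pareto-improvement. *Journal of Economic Theory* 181, 2019.

[3] O. Aygün, B. Turhan. The over-and-above implementation of reserve policy in India. arXiv:2305.11758, 2023.

[4] J. Bang-Jensen, G. Gutin. *Digraphs: Theory, Algorithms and Applications*. Second edition, Springer, 2009.

[5] P. Camion. Chemins et circuits hamiltoniens des graphes complets. *C. R. Acad. Sci. Paris* 249, 1959.

[6] L. E. Dubins, D. A. Freedman. Machiavelli and the Gale–Shapley algorithm. *American Mathematical Monthly* 88, 1981.

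[7] U. Dur, O. Kesten. Sequential versus simultaneous assignment systems and two applications. *Economic Theory* 68, 2019.

[8] U. Dur, S. D. Kominers, P. A. Pathak, T. Sönmez. Reserve design: Unintended consequences and the demise of Boston's walk zones. *Journal of Political Economy* 126, 2018.

[9] U. Dur, P. A. Pathak, T. Sönmez. Explicit vs. statistical targeting in affirmative action: Theory and evidence from Chicago's exam schools. *Journal of Economic Theory* 187, 2020.

[10] H. Ergin. Efficient resource allocation on the basis of priorities. *Econometrica* 70, 2002.

[11] Y. Faenza, S. Gupta, X. Zhang. Discovering opportunities in New York City's discovery program: Disadvantaged students in highly competitive markets. arXiv:2203.00544; EC 2023.

[12] D. Gale, L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly* 69, 1962.

[13] I. E. Hafalir, M. B. Yenmez, M. A. Yildirim. Effective affirmative action in school choice. *Theoretical Economics* 8, 2013.

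[14] S. D. Kominers, T. Sönmez. Matching with slot-specific priorities: Theory. *Theoretical Economics* 11, 2016.

[15] D. G. McVitie, L. B. Wilson. The stable marriage problem. *Communications of the ACM* 14, 1971.

[16] S. Noda, A. Yago. The role of precedence order in matching with multi-criteria admissions. arXiv:2607.29139, 2026.

[17] T. Sönmez, M. B. Yenmez. Constitutional implementation of affirmative action policies in India. Working paper, 2022.

[18] A. Westkamp. An analysis of the German university admissions system. *Economic Theory* 53, 2013.

## A Missing Proofs

### A.1 From Section 2

**Proof of Lemma 2.1.** Suppose the claim fails. Take the first round in which some $s\in T$ is rejected by $c=\lambda(s)$. Any $s'\in T$ applying to $c$ in that round has not yet been rejected by $\lambda(s')$, so $c\ge_{s'}\lambda(s')$. If also $s'>_c s$, fairness forces $\lambda(s')=c$. Hence $s$ is among the $|\lambda(c)\cap T|$ best current applicants from $T$, a contradiction. ∎

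### A.2 From Section 3

**Proof of Proposition 3.1.** A matching that admits $W$ has only $Q-|W|=N$ seats left for disadvantaged students. This applies to the first two rounds of DISC. So every school $c$ is listed by a disadvantaged student who is unmatched after both rounds.

By (F1), the first round fills the general seats of $c$ and the second fills its reserved seats. The third round therefore assigns nobody, and $c$ holds exactly $d_c$ disadvantaged students. ∎

**Proof of Proposition 3.3.** Under each of the three rules, a school always keeps its $q_c^G$ best applicants. For MR this holds because such an applicant either takes a reserved seat or competes by priority for at least $q_c^G$ other seats.

Lemma 2.1, with $T=S$ and $\lambda=\omega$, shows that $\mu$ admits everyone matched in $\omega$. This gives (A) and $m(\omega)\le m(\mu)\le N$. By the preceding proof, $m(\mu^{\rm DISC})=N$ and $m(\omega)=N-Q^R$. ∎

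**Proof of Proposition 3.6.** Item 1 is (F1), applied to each of the two runs.

Item 2 is Lemma 2.1 with $T=S^m$. It applies to $\lambda=\omega$ because $m_c(\omega)\le d_c$.

For item 3, POOL matches at most $N$ disadvantaged students, so every school $c$ is listed by an unmatched one. By (F1), $c$ holds $d_c$ disadvantaged students. Now use Proposition 3.1. ∎

The capacities $d_c$ depend on all lists, including those of low-ranked students. The key to Theorem 3.7 is that this dependence never affects higher tiers.

**Lemma A.1.** *Suppose all schools rank $H$ above $S\setminus H$. Then deleting $S\setminus H$ changes neither $\omega$ nor $\mu^{\rm POOL}$ on $H$.*

**Proof.** For $\omega$, and hence for the advantaged students, this is (F3). After the deletion the second run has capacities
$$d'_c=q_c-|\omega(c)\cap H\cap S^M|\ \ge\ d_c .$$
By (F3), the original $\mu^{\rm POOL}$ equals $\mathrm{SDA}(H\cap S^m,d)$ on $H\cap S^m$. We must show that replacing $d$ by $d'$ does not change this run.

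Suppose $d'_c>d_c$. Then $\omega(c)$ contains a student outside $H$. By (F1), no student of $H$ prefers $c$ to her assignment in $\omega$. By Proposition 3.6(2), none prefers $c$ to her assignment in $\mu^{\rm POOL}$. So $c$ rejects nobody during $\mathrm{SDA}(H\cap S^m,d)$. Raising the capacities of schools that reject nobody leaves every round unchanged. ∎

**Proof of Theorem 3.7.** Write $\mu=\mu^{\rm POOL}$. Fix a tier $T$, let $H$ be the union of the tiers above it, and set
$$g_c=q_c^G-|\omega(c)\cap H|,\qquad e_c=q_c-|\mu(c)\cap H| .$$
By Lemma A.1, the vectors $g$ and $e$ depend only on the lists of $H$. By the same lemma, we may delete all tiers below $T$ when computing the assignment of $T$. Then (F3) gives
$$\omega=\mathrm{SDA}(T,g)\ \text{ on }T,\qquad \mu=\mathrm{SDA}(T\cap S^m,r)\ \text{ on }T\cap S^m, \tag{1}$$
where $r_c=e_c-|\omega(c)\cap T\cap S^M|$.

*Incentives.* Suppose all members of a coalition strictly gain by changing their lists. Let $T$ be the highest tier that contains a member. The deviation does not change $g$ or $e$. Since the orders are well-tiered, there are three cases.

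If $T\subseteq S^M$, then $T$ is assigned by $\mathrm{SDA}(T,g)$, contradicting (F2).

If $T\subseteq S^m$, then $T$ is assigned by $\mathrm{SDA}(T,e)$, again contradicting (F2).

Otherwise $T$ contains exactly one disadvantaged student $i$. By (1), she receives her best listed school with $r_c>0$, if there is one. By Proposition 3.6(2), $\mu(i)\ge_i\omega(i)$. If $c>_i\omega(i)$, then by (F1) the set $\omega(c)$ contains $g_c$ students of $T$, all advantaged, and so $r_c=e_c-g_c$. Therefore
$$\mu(i)\text{ is her best option in }\{\omega(i)\}\cup E,\qquad E=\{c:e_c>g_c\}.$$
This holds both before and after the deviation, with respect to the list she submits, and $E$ is the same in both cases.

Let $\omega'$ be the general round after the deviation. If $i$ is in the coalition, her new school is strictly better than $\mu(i)$, so it is not in $E$. It must then be $\omega'(i)$, and $\omega'(i)>_i\mu(i)\ge_i\omega(i)$. The advantaged members in $T$ also strictly prefer $\omega'$ to $\omega$. Thus all members in $T$ gain in $\mathrm{SDA}(T,g)$, contradicting (F2).

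So POOL is weakly group strategy-proof. By Proposition 3.6 it is a lossless repair.

*Improvements.* Under a common order, take $T=\{s\}$. By (1), student $s$ receives her best option among $\emptyset$ and the schools with $g_c>0$ if she is advantaged, or with $e_c>0$ if she is disadvantaged. Moving her up replaces $H$ by an initial segment of $H$. By Lemma A.1, the students of that segment keep their assignments in both $\omega$ and $\mu$. So no $g_c$ or $e_c$ decreases, and $s$ is weakly better off. ∎

### A.3 From Section 4

**Proof of Theorem 4.1.** On any oversubscribed instance, $\phi$ admits all of $W$ and at least $Q-|W|$ disadvantaged students. Hence:

> (∗) On an oversubscribed instance, $\phi$ fills every seat, and it admits an advantaged student if and only if the general round does.

Below, $\omega$, $W$ and $N$ refer to $I$. Fix $k\in S^M$ and a school $c$ on her list with $c\ge_k\omega(k)$. Let $I_c$ be the instance in which $k$ lists only $c$, and let $\omega_c$ be its general round.

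We first show that $I_c$ is oversubscribed. Let $\lambda=\omega$ if $c=\omega(k)$. Otherwise let $\lambda$ be $\omega$ with $k$ unmatched. In the second case, (F1) shows that everyone in $\omega(c)$ has higher priority than $k$. So in both cases $\lambda$ is a matching of $I_c$ that is fair on $S$ and fits within the general seats. By Lemma 2.1, $\omega_c$ dominates $\lambda$.

In particular, $\omega_c$ matches all of $W\setminus\{k\}$, so the value of $N$ at $I_c$ is at most $N+1$. The lists of disadvantaged students have not changed, so $I_c$ is oversubscribed.

If $c=\omega(k)$, the domination gives $\omega_c(k)=c$. If $c>_k\omega(k)$, then (F2) gives $\omega_c(k)=\emptyset$. By (∗),
$$\phi(I_c)(k)=c\iff c=\omega(k). \tag{2}$$

If $k\in W$, then by (2) she can obtain $\omega(k)$ by listing it alone. So strategy-proofness gives $\phi(I)(k)\ge_k\omega(k)$. This inequality is trivial if $k\notin W$.

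Suppose it is strict, and put $c=\phi(I)(k)$. By (2), $k$ is unmatched at $I_c$. She would obtain $c$ there by submitting her list from $I$, which contradicts strategy-proofness. Thus $\phi(I)=\omega$ on $S^M$. Every seat is filled, so $m_c(\phi(I))=d_c$ for all $c$. This proves item 1.

Item 2 follows from item 1 and Proposition 3.6(2).

For item 3, suppose the two matchings differ, and let $s$ be the highest-ranked student on whom they do. She is disadvantaged, and by item 2 she prefers $c=\mu^{\rm POOL}(s)$ to $\phi(I)(s)$. By fairness, the $d_c$ disadvantaged students whom $\phi(I)$ places at $c$ all rank above $s$. By the choice of $s$, POOL also places them at $c$. With $s$, it then places $d_c+1$ disadvantaged students there, which is impossible. ∎

**Proof of Corollary 4.2.** The outcomes of BASE, MR and JSA have no in-group blocking pairs [11]. Also $q_c^R\le d_c$ and $m_c(\mu^{\rm DISC})\le d_c$ for every $c$. So Proposition 3.6(2) applies in all three cases. ∎

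### A.4 From Section 5

**Lemma A.2.** *If $\mathcal P$ is not well-tiered, then its digraph has a cycle of distinct students*
$$i_1\to\dots\to i_p\to k_1\to\dots\to k_h\to i_1,$$
*where $p\ge2$, $h\ge1$, all $i_t$ are disadvantaged and all $k_t$ are advantaged.*

**Proof.** Take a tier with an advantaged student and at least two disadvantaged students. Its digraph is strongly connected, and any two of its vertices are joined by at least one arc. Such a digraph has a cycle through all its vertices. This is Camion's theorem [5] in its form for semicomplete digraphs [4], and we recall the argument.

Let $Z=z_1z_2\cdots$ be a longest cycle in the tier. No outside vertex $v$ satisfies $z_t\to v\to z_{t+1}$. Going around $Z$, it follows that either all arcs between $v$ and $Z$ point to $v$, or all point away from $v$. If outside vertices exist, strong connectivity gives an arc $u\to v$ from a vertex of the first kind to one of the second. Then $z_1\to u\to v\to z_2$ lengthens $Z$, a contradiction.

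So some cycle has an advantaged vertex and at least two disadvantaged ones. Take a shortest such cycle, and suppose it has more than one maximal run of advantaged vertices. Let $i$ and $j$ be the disadvantaged vertices just before and just after one run. They are distinct.

If $i\to j$ is an arc, we can skip the run. If $j\to i$ is an arc, we can close the run into a cycle through $i$ and $j$. Either way we obtain a shorter cycle of the same kind. Hence there is exactly one run. ∎

**Proof of Theorem 5.1.** Let $\mathcal P$ be well-tiered. In a market over $\mathcal P$, each tier is either contained in a tier of $\mathcal P$ or is a single student of $F$. So Theorem 3.7 applies.

Now let $\mathcal P$ fail to be well-tiered, and take the cycle from Lemma A.2. For a student $u$ on the cycle, write $u^-$ and $u^+$ for her predecessor and successor. Create a school $c(u)$ with one seat, and give it an order from $\mathcal P$ that ranks $u^-$ above $u$. The seat is reserved if $u\in\{i_2,\dots,i_p\}$, and general otherwise. Let $F$ consist of $Q+2$ students who list every school. Students of $S_0$ outside the cycle list nothing.

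In instance $I$, each student $u$ on the cycle lists $c(u)>c(u^+)$. Instance $I'$ is the same, except that $i_p$ lists only $c(i_p)$. In both, school $c(u)$ is listed only by $u$, possibly $u^-$, and the students of $F$. Both instances are amply oversubscribed, since $N\le Q$. Suppose $\phi$ is a lossless repair.

*At $I'$, student $i_p$ obtains $c(i_p)$.* In the general round, $k_1$ has the highest priority among the students listing $c(k_1)$, so she gets it. Inductively, $k_t$ gets $c(k_t)$, because $k_{t-1}$ has her own first choice and never applies there. By Theorem 4.1(1), $\phi(I')$ fills $c(i_1),\dots,c(i_p)$ with disadvantaged students.

The only disadvantaged students listing $c(i_1)$ are $i_1$ and those of $F$. Giving the seat to a student of $F$ would create an in-group blocking pair with $i_1$. So $i_1$ gets it. Once $i_{t-1}$ is placed at $c(i_{t-1})$, the same argument places $i_t$ at $c(i_t)$. In particular, $i_p$ obtains $c(i_p)$.

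*At $I$, she does not.* Since $p\ge2$, school $c(i_p)$ has no general seat. In the general round, $i_p$ therefore applies to $c(k_1)$, where she has the highest priority among the students listing it. Then $k_1$ misses her first choice and, for the same reason, gets her second. Continuing along the cycle, $k_h$ gets $c(i_1)$. By Theorem 4.1(1), $\phi(I)$ also gives $c(i_1)$ to $k_h$, so $i_1$ misses her first choice.

Suppose $i_t$ misses her first choice, with $t<p$. If $i_{t+1}$ held $c(i_{t+1})$, then $i_t$ would be unmatched and would form an in-group blocking pair with that school. So $i_{t+1}$ misses her first choice too. By induction, $i_p$ does not obtain $c(i_p)$.

Thus $i_p$ gains at $I$ by submitting her list from $I'$, which contradicts strategy-proofness. ∎

**Proof of Theorem 5.2.** For $t=1,\dots,n$, create disadvantaged students $i_t,j_t$, an advantaged student $k_t$, and three schools $w_t,x_t,y_t$ with one seat each. The seat of $w_t$ is reserved, and the other two are general. Add a set $F$ of $3n+2$ disadvantaged students who list every school. Since $Q=3n$, all instances below are amply oversubscribed.

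All schools $w_t$ and $x_t$ use the order
$$j_1>k_1>i_1>j_2>k_2>i_2>\dots>j_n>k_n>i_n>F .$$
All schools $y_t$ use the order
$$i_1>j_1>k_1>i_2>j_2>k_2>\dots>i_n>j_n>k_n>F .$$
In instance $I$ the lists are
$$j_t:\ w_t>y_t>x_t,\qquad i_t:\ x_t>y_t,\qquad k_t:\ x_t .$$

*Item 1.* In the general round, $w_t$ has no seat, so $j_t$ moves to $y_t$. Student $i_t$ loses $x_t$ to $k_t$ and then takes $y_t$ from $j_t$. Finally $j_t$ takes $x_t$ from $k_t$. So $W=\emptyset$, and DISC admits $3n$ disadvantaged students by Proposition 3.1.

JSA gives $w_t$ to $j_t$, $x_t$ to $k_t$ and $y_t$ to $i_t$. It admits $2n$ disadvantaged students.

*Item 2.* Let $\phi$ be a mechanism as in the statement, and fix $t$. Let $I_t$ be the instance in which $i_t$ lists only $x_t$. Its general round leaves $j_t$ at $y_t$ and $k_t$ at $x_t$. By (A), $\phi(I_t)$ admits $k_t$, necessarily to $x_t$. So $i_t$ is unmatched in $\phi(I_t)$. Strategy-proofness at $I_t$ then gives
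$$\phi(I)(i_t)\ne x_t .$$

Suppose $\phi(I)$ gives both $w_t$ and $x_t$ to disadvantaged students. The student at $w_t$ must be $j_t$, since a student of $F$ there would create an in-group blocking pair with $j_t$. The student at $x_t$ is then neither $j_t$ nor $i_t$, so she belongs to $F$. But then $(i_t,x_t)$ is an in-group blocking pair.

Hence, for each $t$, at most two of the schools $w_t,x_t,y_t$ hold a disadvantaged student. Summing over $t$ gives $m(\phi(I))\le 2n$. ∎
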